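# How Intransitive Must the Chair Be to Control a Cup by Breaking Ties?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mattei, Narodytska and Walsh observed that if candidates may enter a Cup more than once, the chair can gain by breaking pairwise ties non-transitively. We determine how far this effect can go. For every prime tournament $T$ on $m$ candidates (almost all tournaments are prime) and every candidate $p$, we construct a two-voter election with all pairs but one tied, and a Cup with $O(m^2)$ leaves, in which $p$ wins if and only if every tie is broken as in $T$. This size is optimal up to a constant factor. The result does not extend from one tournament to two: for $m\ge5$, there are two prime tournaments for which the smallest Cup electing $p$ under both has exactly $2^{m-2}+1$ leaves. Finally, with $k$ repeated candidates, control can be decided in time $2^{k^2/2+O(k)}$, or $k!$ if ties must follow a linear order, up to polynomial factors. Under the Strong Exponential Time Hypothesis, neither exponent can be reduced by a constant factor, even with two voters.

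## 1 INTRODUCTION

Whoever runs an election has some power over its outcome. Bartholdi, Tovey and Trick [1] proposed measuring how hard this power is to use. The right to resolve ties is one such power, and exploiting it is NP-hard under STV [4], ranked pairs [3], and the rules of Baldwin and Coombs [14].

The Cup rule is special because the form of the tie-breaking rule matters. Mattei, Narodytska and Walsh [14] proved that if every candidate enters once, control is polynomial and a linear tie-breaking order always suffices. If candidates can enter repeatedly, they proved that control is NP-complete. They also gave a small example in which the chair succeeds only by resolving three ties cyclically.

These results leave two questions. The first is how complicated the chair's tie-breaking may have to be. Perhaps a linear order with a few exceptions always suffices, or a vote among a few linear orders. The second is what non-transitivity costs in computation. The reduction in [14] spends two candidates on each Boolean variable, so it cannot exclude an algorithm running in time $2^{O(m)}$. Such algorithms exist for STV, Baldwin and Coombs [2].

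Cups with repeated candidates are also called voting trees. Their possible winners under incomplete preferences are studied by Lang et al. [12]. The work closest to ours asks what they can implement. Srivastava and Trick [16] characterised the outcomes implementable on two tournaments, and Horan [9] showed that a pairwise condition characterises implementability in general. In view of these theorems, the novelty of our construction lies in its size, and not in the mere existence of a suitable tree. We know of no earlier polynomial bound. Trick [18] investigated small trees on a few candidates. Iglesias, Ince and Loh [10] built trees that perform arithmetic on a 3-cycle. We borrow their idea of computing on a cycle. Our gates must additionally use each input only once, and must cope with a chair who refuses to create the cycle.

In this paper, we answer both questions. A Cup of optimal, quadratic size can force the chair to reproduce any prescribed prime tournament, even if the voters decide only one pair. The chair may therefore have to disagree with every linear order on almost half of all pairs. In contrast, accommodating two prescribed tournaments can take exponential size. We also extend the polynomial algorithm of [14] to Cups with few repeated candidates, and give matching conditional lower bounds for both forms of tie-breaking.

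## 2 FORMAL BACKGROUND

Let $C$ be a set of $m\ge3$ candidates and $P$ a profile of linear orders on $C$. A pair is *decided* if a strict majority prefers one member to the other, and *tied* otherwise. A *tournament* orients every pair, and we write $x\to y$ if $x$ beats $y$.

A *schedule* $S$ is a binary tree whose leaves are labelled by candidates. Its size $|S|$ is its number of leaves. A *Cup* is a schedule in which every candidate appears at least once. Given a tournament $U$, each internal node is won by the winner of the match between the winners of its two children. A candidate who meets herself advances. We write $U(S)$ for the winner at the root, $(A\,B)$ for the schedule with subtrees $A$ and $B$, and
$$S[x_1,\dots,x_j]=(\cdots((S\,x_1)\,x_2)\cdots x_j).$$

As in [14], a tie-breaking rule depends only on the profile and the tied set, so a tied pair has the same result whenever it meets. For a Cup, such a rule amounts to a *completion* of $P$, which is a tournament that agrees with the majority on all decided pairs. A completion is *linear* if there is a linear order such that every tie goes to the higher candidate.

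**Name:** Cup Control
**Question:** Given a profile $P$, a Cup $S$ and a candidate $p$, does $P$ have a completion $U$ with $U(S)=p$?

Linear Cup Control is the same problem with $U$ required to be linear. We write $N$ for the length of the input.

For $q\in C$ and $B\subseteq C\setminus\{q\}$, list $B$ and the set $Z$ of remaining candidates in any order. Let $P(q,B)$ consist of the two votes
$$q\succ B\succ Z \qquad\text{and}\qquad \mathrm{rev}(Z)\succ q\succ \mathrm{rev}(B).$$
Its decided pairs are exactly $q\to b$ for $b\in B$. For $|B|=1$ this is McGarvey's construction [15].

A *triangle* is a directed 3-cycle. A *module* of a tournament is a set $M$ such that each candidate outside $M$ beats all of $M$ or loses to all of $M$. A tournament is *prime* if it has no module with $2\le|M|<m$. A prime tournament is strongly connected, since both sides of a one-way cut are modules. Induction on the schedule gives the following.

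**Observation 1.** *If $M$ is a module of $U$, and $U'$ differs from $U$ only inside $M$, then $U(S)$ and $U'(S)$ are equal or both lie in $M$.*

Our running-time lower bounds assume the Strong Exponential Time Hypothesis (SETH) [11]. We use only this consequence: for no $\delta>0$ can satisfiability of CNF formulas $F$ with $n$ variables be decided in time $2^{(1-\delta)n}|F|^{O(1)}$. All other results are unconditional.

## 3 FEW REPEATED CANDIDATES

We begin with the algorithms. They extend the usual bottom-up computation of possible Cup winners [5, 14].

**Theorem 1.** *If $k$ candidates appear more than once, Cup Control can be solved in time $2^{\binom k2+2k}N^{O(1)}$, and Linear Cup Control in time $k!\,N^{O(1)}$.*

**Proof.** Let $R$ be the set of repeated candidates, and call the others *singles*. Try every orientation of the ties inside $R$. A *plan* for a single is an orientation of her ties with $R$. A *state* is a member of $R$, or a single together with a plan. There are at most $m2^k$ states.

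Working upwards, we compute the states that can win each node. The two subtrees of a node contain disjoint sets of singles, so their attainable states can be combined freely. Two states determine the result of the match, unless they are tied singles. In that case both results are attainable, because two singles can meet only at their lowest common ancestor. This gives the first bound.

For linear completions, try every linear order of $R$. A plan is now one of the $k+1$ gaps of this order. A tie between singles in different gaps goes to the higher gap. For singles in the same gap we allow both results. Every linear order yields a run of this kind. Conversely, given such a run, play its matches in a fixed bottom-up sequence, and rank the singles in each gap by how long they survive. A single outlasts every single she defeats, so the resulting linear order reproduces the run. $\square$

For $k=m$, these algorithms are no faster than exhaustive search. Section 6 shows that this is essentially unavoidable under SETH.

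## 4 COMPUTING WITH A TRIANGLE

Fix a triangle $\Delta$ in a tournament. For $d\in\Delta$, name the other members so that $d^-\to d\to d^+\to d^-$. A candidate $x$ has *type $d$* in $\Delta$ if $d^-\to x\to d^+$. She is *high* if she beats all three members, and *low* if she loses to all three. Every candidate who is neither high nor low has exactly one type. In particular, $d$ has type $d$.

A *probe* is a pair $\langle S,d\rangle$, where $S$ is a schedule and $d\in\Delta$. It is true if the winner of $S$ has type $d$. We consider Boolean formulas $\Phi$ whose atoms are probes. Let $|\Phi|$ count atoms and connectives, and let $\|\Phi\|$ be the total size of the probed schedules, counted with multiplicity.

**Lemma 1.** *Given distinct candidates $a,b,c$ and a formula $\Phi$, we can build a schedule $G$ of size $\|\Phi\|+O(|\Phi|)$ with the following property in every tournament where $a\to b\to c\to a$. If some probed schedule has a high winner, then so does $G$. Otherwise $a$ wins $G$ if $\Phi$ is true, and $c$ wins $G$ if $\Phi$ is false.*

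**Proof.** For a probe $\langle S,d\rangle$, start with $S[d^+,d^-,d]$. Suppose the winner $x$ of $S$ is not high. There are three cases.

- If $x$ has type $d$, she beats $d^+$ and loses to $d^-$, who then beats $d$.
- If $x=d^+$ or $d^+\to x$, then $d^+$ advances, beats $d^-$, and loses to $d$.
- Otherwise $x$ beats both $d^+$ and $d^-$. As she is not high, she loses to $d$.

So the winner is $d^-$ if the probe is true, and $d$ if it is false.

Suppose true and false are represented by an ordered pair of members of the triangle. A match against the third member changes the representation as follows:
$$(a,c)\xrightarrow{\,b\,}(a,b)\xrightarrow{\,c\,}(c,b)\xrightarrow{\,a\,}(c,a)\xrightarrow{\,b\,}(b,a)\xrightarrow{\,c\,}(b,c)\xrightarrow{\,a\,}(a,c).$$
Thus at most five further leaves bring each probe to the representation $(a,c)$. In this representation, $A[b,c,a]$ negates $A$, and $(A\,B)$ is the conjunction of $A$ and $B$. Disjunction follows by De Morgan's laws. Each gate uses each input once, which gives the size bound.

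Finally, every gate is won by a member of the triangle or by a high candidate. A high candidate can therefore be displaced only by another high candidate. $\square$

The chair need not create the triangle we have in mind. The next lemma makes $p$ lose if she does not. It also lets the third member of the triangle be the winner of a schedule $Q$. Probes refer to this member by the symbol $*$.

**Lemma 2.** *Given distinct candidates $p,r$, a schedule $Q$, and a formula $\Phi$ with probes for the types $p,r,*$, we can build a schedule $H$ of size $\|\Phi\|+O(|Q||\Phi|)$ with the following property. Let $U$ be a tournament in which $s=U(Q)$ beats $p$ and differs from $r$. Then $U(H)=p$ if and only if*

1. *$p\to r\to s$, and*
2. *with respect to the triangle $(p,r,s)$, no probed schedule has a high winner and $\Phi$ is true.*

**Proof.** Apply Lemma 1 to $\neg\Phi$ with $(a,b,c)=(p,r,*)$, and replace each leaf labelled $*$ by a copy of $Q$. Call the result $G$, and put
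$$H=\big(\,G[r,Q]\ \ Q[r,p]\,\big).$$
The left subtree is never won by $p$, since its last match is against $s$. The right subtree is won by $s$ if $s\to r$, by $r$ if $r$ beats both $s$ and $p$, and by $p$ if $p\to r\to s$. So $p$ loses unless condition 1 holds. If it holds, $H$ behaves as $G[r,s,p]$, the negation of $G$, and Lemma 1 gives condition 2. $\square$

Both constructions take polynomial time.

## 5 FORCING THE CHAIR'S HAND

### 5.1 Prime tournaments

We need two structural facts. Connectivity arguments about triangles also occur in Maróti's work on tournaments as algebras [13]. We claim no novelty for these two lemmas, and prove them in the form that we need.

**Lemma 3.** *In a prime tournament, every candidate lies on a triangle, and any two triangles are linked by a sequence of triangles in which consecutive ones share an arc.*

**Proof.** Triangles exist by strong connectivity. Group them into classes of linked triangles.

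Let $M$ be the set of candidates on the triangles of one class, and let $z\notin M$. If $z$ had type $d$ in one of these triangles, then $d^-\to z\to d^+\to d^-$ would belong to the class. So $z$ is high or low for each of them. Since consecutive triangles overlap, she is high for all or low for all. Thus $M$ is a module, and $M=C$.

Suppose there are two classes. Take triangles $a\to c\to d\to a$ and $a\to b\to e\to a$ from different classes with a common candidate $a$. They have no other common candidate. We claim that all members of one have type $a$ in the other.

If $c\to e$, the triangle $a\to c\to e\to a$ would link them. So $e\to c$, and symmetrically $d\to b$. By symmetry, assume $d\to e$. Then $c\to d\to e\to c$ is in the class of the first triangle. If $c\to b$, the triangle $b\to e\to c\to b$ would link the classes. So $b\to c$. Hence $d$ beats $a,b,e$, who all beat $c$. This proves the claim.

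We therefore have classes $\mathcal D\ne\mathcal E$, an arc $c\to d$ of a triangle in $\mathcal D$, and a triangle of $\mathcal E$ inside $Z=\{z:d\to z\to c\}$. Let $\Gamma\in\mathcal E$ be any triangle with two members $u,v$ in $Z$. Apply the claim to $\Gamma$ and the triangle $u\to c\to d\to u$, which is in $\mathcal D$. The candidates $c$ and $d$ cannot both have type $u$ in $\Gamma$, because $v$ beats one and loses to the other. So all of $\Gamma$ has type $u$ in $(u,c,d)$, which means $\Gamma\subseteq Z$.

By linkage, all triangles of $\mathcal E$ lie in $Z$. But $c\notin Z$, whereas every class contains a triangle through every candidate. This is a contradiction. $\square$

Let $\mathrm{Out}(x)$ be the set of candidates beaten by $x$. Let $\mathrm{Cov}(x)$ consist of those $y\in\mathrm{Out}(x)$ for which $x\to y$ lies on no triangle. For such a $y$, we have $\mathrm{Out}(y)\subsetneq\mathrm{Out}(x)$.

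**Lemma 4.** *In a prime tournament, each $y\in\mathrm{Cov}(x)$ can be reached from $\mathrm{Out}(x)\setminus\mathrm{Cov}(x)$ by a directed path inside $\mathrm{Out}(x)$.*

**Proof.** Let $Y\subseteq\mathrm{Cov}(x)$ be the set of candidates that cannot be reached. Anyone who beats $x$ beats all of $Y$, by the definition of $\mathrm{Cov}(x)$. Anyone in $\mathrm{Out}(x)\setminus Y$ can be reached, and so loses to all of $Y$. Hence $Y\cup\{x\}$ is a module. It is not $C$, because someone beats $x$. So $Y$ is empty. $\square$

### 5.2 One tournament

We now prove our main result.

**Theorem 2.** *Let $T$ be a prime tournament and $q\to p$ any arc of $T$. We can construct in polynomial time a Cup $S$ with $O(m^2)$ leaves such that, for every tournament $U$ containing $q\to p$,*
$$U(S)=p\iff U=T.$$
*In particular, under the two-voter profile $P(q,\{p\})$, the chair elects $p$ if and only if she breaks all $\binom m2-1$ ties as in $T$.*

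**Proof.** We arrange triangles of $T$ in a tree. Each triangle checks some arcs, checks that its children are triangles, and collects their reports. Throughout the construction, arcs and the sets $\mathrm{Out}$ and $\mathrm{Cov}$ refer to $T$.

*A candidate who beats $p$.* Take a shortest path $p=v_0\to v_1\to\dots\to v_h=q$. Then $h\ge2$, and $v_i\to p$ for all $i\ge2$. Put $r=v_1$ and $s=v_2$, so that $(p,r,s)$ is a triangle. Define
$$Q_h=q,\qquad Q_i=(Q_{i+1}\,(v_i\,p))\quad(2\le i<h),\qquad Q=Q_2.$$
This is a variant of the tree in [10, Lemma 2.2]. It has $O(m)$ leaves and does not contain $r$. Under $T$, the winner of $Q_i$ is $v_i$, so $T(Q)=s$.

Under any $U$ containing $q\to p$, the winner of $(v_i\,p)$ equals $p$ or beats $p$. By downward induction, the winner of every $Q_i$ beats $p$. So $Q$ meets the hypothesis of Lemma 2 for all such $U$.

*The tree of triangles.* Start with $\Delta_1=\{p,r,s\}$, and call an arc *used* if it lies on a chosen triangle. While some triangle has an unused arc, follow a linking sequence to it from $\Delta_1$, as in Lemma 3. The first triangle in this sequence with an unused arc also has a used arc. Choose it, and let its parent be a previously chosen triangle containing that used arc.

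We obtain $\Delta_1,\dots,\Delta_t$, with $t\le\binom m2$, which together contain every arc that lies on a triangle. Assign each such arc to the first chosen triangle containing it.

Write $\Delta_j$ as $a_j\to b_j\to c_j\to a_j$. For $j>1$, choose the names so that $c_j\to a_j$ is the arc shared with the parent, and let $w_j$ be the parent's third member. For $j=1$, put $(a_1,b_1,c_1)=(r,s,p)$.

*Arcs on no triangle.* For each $x$, Lemma 4 gives a breadth-first search forest on $\mathrm{Out}(x)$ whose roots are the members of $\mathrm{Out}(x)\setminus\mathrm{Cov}(x)$. Write $\pi_x(y)$ for the parent of $y\in\mathrm{Cov}(x)$, so that $\pi_x(y)\to y$. For a root $z$, list her proper descendants as $y_1,\dots,y_g$, with children before parents. The list may be empty. Put
$$K(x,z)=x[y_1,\dots,y_g,z].$$

*The Cup.* For $j=t,\dots,1$, let $A_j$ be the schedule given by Lemma 1 for $(a_j,b_j,c_j)$ and the conjunction of these probes:

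- for each child $\Delta_l$ of $\Delta_j$, the probes $\langle b_l,w_l\rangle$ and $\langle A_l,a_l\rangle$;
- for each arc $x\to z$ assigned to $\Delta_j$, the probe $\langle K(x,z),x\rangle$, and the probes $\langle (y\,z),z\rangle$ for all $y$ with $\pi_x(y)=z$.

Let $S$ be the schedule given by Lemma 2 for $p$, $r$, $Q$ and the formula $\langle s,*\rangle\wedge\langle A_1,r\rangle$.

Each $A_j$ is used once. There are $O(m^2)$ probes, and the schedules $K(x,z)$ have total size at most $2\binom m2$. Only a constant number of copies of $Q$ occur. So $|S|=O(m^2)$. Every candidate lies on some $\Delta_j$, and hence appears in $S$.

*Candidate $p$ wins under $T$.* Under $T$, candidate $x$ wins $K(x,z)$, candidate $z$ wins $(y\,z)$ whenever $\pi_x(y)=z$, and $b_l$ has type $w_l$ in the parent of $\Delta_l$. By downward induction on $j$, all probes of $A_j$ are true and $T(A_j)=a_j$. Lemma 2 now gives $T(S)=p$.

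*If $p$ wins, the triangles are correct.* Suppose $U$ contains $q\to p$ and $U(S)=p$. Call $j$ *sound* if $a_j\to b_j\to c_j\to a_j$ in $U$ and $U(A_j)=a_j$. We show that every $j$ is sound.

By Lemma 2, $(p,r,U(Q))$ is a triangle in $U$ and both top-level probes are true. The first gives $r\to s\to p$, so $\Delta_1$ is oriented as in $T$. By Lemma 1, the winner of $A_1$ is $r$, or $p$, or someone who beats $p$. The second probe says that $p$ beats this winner, so it is $r$. Thus $1$ is sound.

Suppose $j$ is sound and $\Delta_l$ is a child of $\Delta_j$. By Lemma 1, all probes of $A_j$ are true. The arc $c_l\to a_l$ belongs to $\Delta_j$, and the probe $\langle b_l,w_l\rangle$ gives $a_l\to b_l\to c_l$. So $\Delta_l$ is oriented as in $T$. By Lemma 1, the winner of $A_l$ is $a_l$, or $c_l$, or someone who beats $c_l$. The probe $\langle A_l,a_l\rangle$ says that $c_l$ beats this winner, so it is $a_l$. Thus $l$ is sound.

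Consequently, all probes are true under $U$, and $U$ contains every arc that lies on a triangle of $T$.

*If $p$ wins, the other arcs are correct.* Suppose some arc $x\to y$ of $T$ is reversed in $U$. Choose one with $|\mathrm{Out}(x)|$ smallest. Then $y\in\mathrm{Cov}(x)$, so $y$ occurs in $K(x,z)$ for some root $z$. Let $y'$ be the winner of $K(x,z)$ under $U$.

We have $y'\ne x$, since $x$ enters only at the start and cannot get past $y$. Also $y'\ne z$, since $y'$ has type $x$ in the triangle to which $x\to z$ is assigned. So $y'$ is a proper descendant of $z$. She has beaten everyone who enters $K(x,z)$ after her, including $u=\pi_x(y')$. Hence the arc $u\to y'$ of $T$ is reversed in $U$.

If $u\ne z$, then $u\in\mathrm{Cov}(x)$ and $|\mathrm{Out}(u)|<|\mathrm{Out}(x)|$, contradicting our choice. If $u=z$, then $y'$ wins $(y'\,z)$, so the corresponding probe says that she has type $z$. She cannot have both type $x$ and type $z$ in the same triangle. So no arc is reversed, and $U=T$. $\square$

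Theorem 2 is tight in three respects.

- **The size is optimal.** Under $P(q,\{p\})$, every tied pair must meet when the Cup is played according to $T$. Otherwise that tie could be reversed without effect. This takes $\binom m2-1$ matches, and hence at least $\binom m2$ leaves.
- **One decided pair is needed.** If all pairs are tied, any linear order with $p$ on top elects $p$ in every Cup.
- **Only prime tournaments satisfy the conclusion for every arc, whatever the size of the Cup.** Let $M$ be a module with $2\le|M|<m$, and take $p\notin M$. If some $q$ beats $p$, then reversing an arc inside $M$ preserves $q\to p$ and, by Observation 1, does not affect whether $p$ wins. If nobody beats $p$, then no other candidate wins any Cup under $T$.

We can now answer our first question by applying Theorem 2 to a random tournament. The estimates are classical [6, 7, 17].

**Corollary 1.** *For all large $m$, there is a two-voter election and a Cup with $O(m^2)$ leaves in which the chair can elect $p$, but only by a tie-breaking rule that*

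1. *disagrees with every linear order on at least $\frac12\binom m2-m^{3/2}\sqrt{\ln m}-1$ ties, and*
2. *cannot be obtained by referring the ties to a majority vote among at most $m/(3\log_2m)$ linear orders.*

**Proof.** Choose $T$ uniformly at random. The probability that it is not prime is at most
$$\sum_{j=2}^{m-1}\binom mj2^{-(j-1)(m-j)}\le2\sum_{i\ge1}\big(m2^{-m/4}\big)^i=o(1).$$
By Hoeffding's inequality, a fixed linear order disagrees with $T$ on fewer than $\frac12\binom m2-m^{3/2}\sqrt{\ln m}$ pairs with probability at most $m^{-4m}$. There are only $m!$ orders.

There are at most $2^{m^2/3+1}$ lists of at most $m/(3\log_2m)$ orders. For each list, at most $m^2$ tournaments agree with its strict majority relation on all pairs but at most one. Altogether this is a vanishing fraction of the $2^{\binom m2}$ tournaments.

So some $T$ avoids all three events. Apply Theorem 2 to any of its arcs. $\square$

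Both bounds are essentially best possible. Any linear order or its reverse agrees with the chair on at least half the ties. Also, every tournament is the majority relation of $O(m/\log m)$ linear orders [8].

### 5.3 Two tournaments

One might expect to combine two copies of our construction, and so offer the chair two prescribed ways of electing $p$. This can take exponential size, even if we do not care who wins under any other tournament.

**Theorem 3.** *For every $m\ge5$, the profile $P(q,\{p\})$ has two prime completions $T_1,T_2$ such that the smallest Cup won by $p$ under both has exactly $2^{m-2}+1$ leaves.*

**Proof.** Let $n=m-1$. Consider the tournament on $\{0,\dots,n\}$ with $i\to i+1$, and $j\to i$ whenever $j\ge i+2$.

We first check that it is prime. Any three consecutive numbers form a triangle, and a module containing two members of a triangle contains the third. So a module with two elements at distance at most $2$ contains everything. Let a module contain $i<j$. If $j-i\ge4$, it contains $i+2$, since $j\to i+2\to i$. If $j-i=3$, then $i-1$ or $j+1$ exists because $n\ge4$. This element beats $i$ and loses to $j$, so it belongs to the module. In each case the module contains everything.

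Let the candidates be $p,v_1,\dots,v_n$. In $T_1$, put $p$ at position $0$ and $v_i$ at position $i$. In $T_2$, put $p$ at position $0$ and $v_i$ at position $n+1-i$. The candidate $q=v_2$ beats $p$ in both.

For the upper bound, let $B_{i,i}=v_i$ and $B_{i,j}=(B_{i,j-1}\,B_{i+1,j})$ for $i<j$. By induction, $B_{i,j}$ has $2^{j-i}$ leaves, and is won by $v_i$ under $T_1$ and by $v_j$ under $T_2$. So $p$ wins $(B_{1,n}\,p)$ under both.

For the lower bound, define heights
$$h_1(v_i)=i,\qquad h_2(v_i)=n+1-i,\qquad h_1(p)=h_2(p)=1.$$
In a match under $T_e$, the loser's height $h_e$ exceeds the winner's by at most one. Let
$$\sigma(S)=h_1(T_1(S))+h_2(T_2(S)),$$
and let $\lambda(S)$ count the leaves not labelled $p$. We prove by induction that
$$\lambda(S)\ge1\quad\Longrightarrow\quad\lambda(S)\ge2^{\,n+1-\sigma(S)}.$$
A leaf $v_i$ has $\sigma=n+1$, as required. Let $S=(A\,B)$. If all leaves of one subtree, say $B$, are labelled $p$, then $\sigma(S)=\sigma(A)$, because $p$ beats only a candidate of height $1$. The claim follows from that for $A$.

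Otherwise the induction hypothesis applies to both subtrees. If one subtree supplies the winner under both tournaments, it has the same $\sigma$ as $S$, and we are done. If not, each subtree supplies the winner under one tournament. Then $\sigma(A),\sigma(B)\le\sigma(S)+1$, and so
$$\lambda(S)=\lambda(A)+\lambda(B)\ge2\cdot2^{\,n-\sigma(S)}.$$

A Cup won by $p$ under both tournaments has $\lambda\ge1$ and $\sigma=2$. It therefore has at least $2^{n-1}$ leaves not labelled $p$, and at least one labelled $p$. $\square$

## 6 THE COST OF CONTROL

We return to Theorem 1. Since $k\le m$, it suffices to prove lower bounds in terms of $m$.

**Theorem 4.** *Cup Control is NP-complete for two voters and one decided pair. Under SETH, for no $\varepsilon>0$ can this case be solved in time $2^{(1-\varepsilon)m^2/2}N^{O(1)}$.*

**Proof.** A completion certifies membership in NP. For hardness, we store a variable in almost every tie.

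Let $F$ be a CNF formula with $n$ variables. Let $g$ be least with $\binom g2\ge n$, and put $\ell=\lceil\log_2g\rceil$. The candidates are $p,q,r$, a set $X$ of size $g$, and $z_1,\dots,z_\ell$. The profile is $P(q,\{p\})$.

Give the members of $X$ distinct $\ell$-bit codes, and give each variable its own pair from $X$. Name this pair $x,y$ and choose $j$ so that bit $j$ is $1$ for $x$ and $0$ for $y$. Replace every occurrence of the variable by the probe $\langle x[y,z_j],p\rangle$. To ensure that everyone appears, add the conjuncts $\langle x,p\rangle$ for all $x\in X$ and $\langle z_j,r\rangle$ for all $j$. Build the Cup by Lemma 2 with $Q=q$.

If $p$ wins, the values of the probes satisfy $F$. Conversely, given a satisfying assignment, break ties so that:

- $p\to r\to q$;
- $q\to x\to r$ for all $x\in X$, and $p\to z_j\to q$ for all $j$;
- $x\to z_j$ if and only if bit $j$ of $x$ is $1$;
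- for the pair $x,y$ of a variable, $x\to y$ if and only if the variable is true.

Break the remaining ties arbitrarily. Members of $X$ have type $p$, and each $z_j$ has type $r$. The schedule $x[y,z_j]$ is won by $x$ if its variable is true, and by $z_j$ otherwise. So $p$ wins by Lemma 2.

The reduction is polynomial, and $m=g+\ell+3$ gives $m^2/2=(1+o(1))n$. The stated running time would therefore contradict SETH. $\square$

**Theorem 5.** *Under SETH, for no $\varepsilon>0$ can Linear Cup Control be solved in time $(m!)^{1-\varepsilon}N^{O(1)}$, even with two voters.*

**Proof.** We store a block of variables in each candidate's position. Let $F$ have $n$ variables, with $n$ large, and put
$$\beta=\lceil\log_2n-2\log_2\log_2n\rceil,\qquad L=2^\beta-1.$$
Split the variables into $\lceil n/\beta\rceil$ blocks of size at most $\beta$. The candidates are $p,q,r$, one candidate for each block, and markers $Y=\{y_1,\dots,y_L\}$. The profile is $P(q,\{p\}\cup Y)$.

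For a block candidate $x$, let $\alpha_{x,i}$ be the probe $\langle(x\,y_i),r\rangle$. Replace the $j$th variable of her block by
$$\bigvee_{\substack{1\le i\le L\\ \text{bit } j \text{ of } i \text{ is } 1}}\big(\alpha_{x,i}\wedge\neg\alpha_{x,i+1}\big),$$
omitting the second conjunct when $i=L$. Add the conjuncts $\langle x,r\rangle$ for all block candidates and $\neg\langle y_i,r\rangle$ for all markers. Build the Cup by Lemma 2 with $Q=q$.

If $p$ wins, the values of the substituted formulas satisfy $F$. Conversely, take a satisfying assignment, and let the block of $x$ spell the binary number $i(x)\in\{0,\dots,L\}$. Rank $p$ first, $r$ second and $q$ last. Between them rank $y_L\succ\dots\succ y_1$, and insert each $x$ so that the markers below her are exactly $y_1,\dots,y_{i(x)}$.

Then $p\to r\to q$, each block candidate has type $r$, and each marker is low. Hence $\alpha_{x,i}$ is true exactly when $i\le i(x)$. The substituted formulas recover the assignment, and $p$ wins by Lemma 2.

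The reduction is polynomial. Since $L=O(n/\log^2n)$, we have $m=(1+o(1))n/\log_2n$, and so $\log_2(m!)=(1+o(1))n$. The stated running time would contradict SETH. $\square$

On the profiles of Theorem 4, the gap between the two forms of tie-breaking is wider still.

**Theorem 6.** *With one decided pair, Linear Cup Control can be solved in time $2^mN^{O(1)}$. Even with two voters, this case is NP-complete and, under SETH, cannot be solved in time $2^{(1-\varepsilon)m}N^{O(1)}$ for any $\varepsilon>0$.*

**Proof.** Unless the decided pair is $q\to p$ for some $q$, ranking $p$ first succeeds. So assume it has this form. A successful order must rank $p$ first, as any other top candidate would beat everyone. The candidates strictly between $p$ and $q$ then form a module, and so do those below $q$. By Observation 1, whether $p$ wins depends only on this partition. We try all $2^{m-2}$ partitions.

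Membership in NP is clear. For hardness, take candidates $p,q,r$ and one candidate $x$ for each variable occurring in $F$, with profile $P(q,\{p\})$. Replace each variable by $\langle x,r\rangle$ and apply Lemma 2 with $Q=q$. A win for $p$ yields a satisfying assignment. Conversely, given one, rank $p$, then $r$, then the true variables, then $q$, then the false variables. True variables have type $r$ and false ones are low, so $p$ wins. Here $m=n+3$, which gives the bound. $\square$

## 7 CONCLUSION

We have shown that the non-transitivity noticed by Mattei, Narodytska and Walsh can involve the whole election. With two voters and one decided pair, a Cup of optimal size $\Theta(m^2)$ can make $p$'s victory depend on the chair reproducing any prescribed prime completion. Allowing two prescribed completions can require $2^{m-2}+1$ leaves. Table 1 summarises the cost of finding a successful tie-breaking rule.

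| Instances | Linear order | Arbitrary tie-breaking |
|---|---|---|
| No repeated candidate [14] | polynomial | polynomial |
| $k$ repeated candidates | $k!$ | $2^{k^2/2+O(k)}$ |
| $m$ candidates, one decided pair | $2^m$ | $2^{m^2/2}$ |

**Table 1.** Time needed to control a Cup, up to polynomial factors. Under SETH, no exponent in the last two rows can be reduced by a constant factor, even with two voters.

Our Cups enter candidates many times. This is unavoidable in Theorem 2, where the average candidate must appear at least $(m-1)/2$ times. It would be interesting to know how intransitive the chair may have to be when each candidate appears only twice, and whether Theorem 2 holds for Cups of logarithmic depth on natural classes of tournaments.
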